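# A Short Proof of the Convergence of Payoff-Based Higher-Order Replicator Dynamics in Contractive Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—A theorem of Abdelraouf, Gupta, and Shamma states that replicator dynamics, with a strictly passive filter in parallel with its integrator, locally stabilizes every isolated interior Nash equilibrium of a contractive game. We give a short proof that works directly with the nonlinear system and rests on Plancherel's identity. It needs no linearization, no Kalman–Yakubovich–Popov (KYP) lemma, and no invariance principle. It also covers two cases that belong to the statement but escape the original argument: equilibria with a singular payoff Jacobian, and filters for which the strict KYP equations have no solution. We then derive the same authors' global theorem for symmetric matrix games from one energy inequality.

**Index Terms**—Replicator dynamics, passivity, contractive games, learning in games.

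## I. Introduction

In a population game, the reward of each strategy is determined by the shares of the population that use the different strategies, and a learning rule moves these shares in response to the rewards [1]. Game and rule form a feedback loop, and one asks whether the loop settles at a Nash equilibrium.

For contractive games [2], Fox and Shamma [3] related this question to passivity. Replicator dynamics (RD) is lossless [4] and can cycle in such games. Convergence can be improved by discounting the scores [5] or by anticipating the payoffs [6]. Abdelraouf, Gupta, and Shamma [7] studied a general form of anticipation, in which a filter $h(s)$ is added to the integrator of RD. Their main result [7, Theorem 2] is local asymptotic stability for strictly passive $h$. They linearize the loop, obtain a quadratic Lyapunov function from the KYP lemma, and apply LaSalle's principle to the linearization. For symmetric matrix games they also obtain a global result [7, Theorem 4], by applying these tools along every trajectory and invoking a contraction theorem. Their sequel [8] shows that passivity of $h$ is necessary for local stability in all contractive games. We know of no other proof of either theorem of [7].

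This paper makes two contributions. First, we prove the local theorem by estimating one integral from above and from below. Contractiveness gives the upper bound. Plancherel's identity gives the lower bound, because feedback keeps much of the payoff's energy in a fixed frequency band. Second, we prove the global theorem by applying the definition of passivity to the difference of two solutions.

The ingredients have precedents. Relative entropy is the classical Lyapunov function of RD [9]. Abdelraouf and Shamma [10] compared the filtered and unfiltered strategies through the softmax Jacobian in order to rank cumulative rewards. Applying Plancherel's identity to truncated signals is standard in input–output stability theory [11], and the link between slowly varying signals and inequalities on a finite frequency band is developed in [12]. Section V uses the ideas behind Willems's required supply and available storage [13], and an argument of Datko [14].

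## II. Notations

We write $\Delta_n$ for the probability simplex, $\mathcal Z=\{z\in\mathbb R^n:\mathbf 1_n^\top z=0\}$ for its tangent space, and $\Pi$ for the orthogonal projection onto $\mathcal Z$. The softmax mapping is $\sigma(v)_i=e^{v_i}/\sum_\ell e^{v_\ell}$. The Euclidean norm and its induced matrix norm are $|\cdot|$. For a signal $u$ on $[0,T]$,

$$
\|u\|_T^2=\int_0^T|u|^2\,dt,\qquad \hat u(\omega)=\frac1{\sqrt{2\pi}}\int_0^Te^{-j\omega t}u(t)\,dt .
$$

The letters $c,K$ denote positive constants that depend neither on $T$ nor on the solution, and $K$ may change from line to line. We write $a\lesssim b$ for $a\le Kb$.

## III. Preliminaries

### A. Replicator dynamics and its higher-order variants

Let $h(s)=C(sI-A)^{-1}B$ be a scalar transfer function. On vector signals, $A,B,C$ stand for their Kronecker products with $I_n$. Payoff-based higher-order RD is the system

$$
\dot r=p,\qquad \dot\xi=A\xi+Bp,\qquad m=C\xi,\qquad x=\sigma(r+m), \tag{1}
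$$

with payoff $p$ and strategy $x$. Components along $\mathbf 1_n$ never affect $x$, and as in [7] stability refers to the system with these components removed. Thus $r$, $m$, $p$, and the $n$-dimensional blocks of $\xi$ lie in $\mathcal Z$, and a game $F$ closes the loop through $p=\Pi F(x)$.

The softmax maps $\mathcal Z$ bijectively onto $\mathrm{Int}(\Delta_n)$, with inverse $x\mapsto\Pi\log x$. Its Jacobian is $\nabla\sigma=\mathrm{diag}(\sigma)-\sigma\sigma^\top$. Since $y^\top\nabla\sigma(v)y$ is the variance of the entries of $y$ under $\sigma(v)$, the Jacobian satisfies $0\preceq\nabla\sigma\preceq I$ and is positive definite on $\mathcal Z$. Moreover,

$$
\sigma(v)-\sigma(v')=\bar Q\,(v-v'), \tag{2}
$$

where $\bar Q$ is the average of $\nabla\sigma$ over the segment from $v'$ to $v$.

### B. Population games and Nash stationarity

A game is a map $F:\Delta_n\to\mathbb R^n$. A state $x$ is a *Nash equilibrium* if $(y-x)^\top F(x)\le0$ for all $y\in\Delta_n$. For interior $x$, this means $\Pi F(x)=0$.

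**Definition 1 (Contractive games [2]).** The game $F$ is *contractive* if $(x-y)^\top(F(x)-F(y))\le0$ for all $x,y\in\Delta_n$. It is *strictly contractive* if the inequality is strict for $x\ne y$.

A strictly contractive game has at most one Nash equilibrium, as one sees by adding the equilibrium inequalities for two of them.

**Definition 2 (Nash stationarity).** A closed loop is *Nash stationary* if the strategies at its rest points are exactly the Nash equilibria.

### C. Passivity

The system $\dot\xi=A\xi+Bu$, $y=C\xi$ has output $y=Ce^{At}\xi(0)+k*u$, where $k(t)=Ce^{At}B$ for $t\ge0$. Suppose that $A$ is Hurwitz. Variation of constants, with the Cauchy–Schwarz and Young inequalities, gives

$$
|\xi(T)|+\|\xi\|_T\lesssim|\xi(0)|+\|u\|_T. \tag{3}
$$

For a real symmetric matrix $S$, Plancherel's identity applied to $u$ extended by zero gives

$$
\int_0^Tu^\top S\,(k*u)\,dt=\int_{\mathbb R}\operatorname{Re}h(j\omega)\;\hat u^*S\hat u\;d\omega. \tag{4}
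$$

**Definition 3 (Passivity).** The system is *passive* if $\int_0^Tu\,(k*u)\,dt\ge0$ for all $T$ and all scalar $u\in L^2(0,T)$. It is *strictly passive* if $A$ is Hurwitz and $\operatorname{Re}h(j\omega)>0$ for all real $\omega$.

The storage-function definition in [7] implies this notion of passivity: it bounds the integral below by one constant for all multiples of $u$. Strict passivity is the scalar condition of [7], together with the asymptotic stability of the filter assumed there. By (4), it implies passivity.

We also use Barbalat's observation that a Lipschitz function in $L^2(0,\infty)$ tends to zero. Otherwise its norm would exceed a fixed positive level on infinitely many disjoint intervals of a fixed length.

## IV. Local Convergence in Contractive Games

The analysis in [7] treats $F$ as continuously differentiable. Lipschitz continuity near the equilibrium is enough here.

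**Theorem 1** ([7, Theorem 2]). *Let $x^*\in\mathrm{Int}(\Delta_n)$ be an isolated Nash equilibrium of a contractive game $F$ that is Lipschitz near $x^*$. If $h$ is strictly passive, then $x^*$ is locally asymptotically stable under (1). More precisely, the rest point $(r,\xi)=(r^*,0)$, where $r^*=\Pi\log x^*$, is locally asymptotically stable.*

*Proof.* Put $w=(r-r^*,\xi)$ and $Q=\nabla\sigma(r^*)$. Fix a ball $|w|\le\rho_0$ on which $p$ is a Lipschitz function of $w$ and vanishes only when $x=x^*$. Consider a solution with $|w|\le\rho\le\rho_0$ on $[0,T]$, and set

$$
a=|w(0)|,\qquad E=\big(a^2+\|p\|_T^2\big)^{1/2}.
$$

All constants below are independent of $\rho$. The Lipschitz property gives $|p(0)|\lesssim a$ and, almost everywhere, $|\dot p|\lesssim|\dot w|\lesssim|p|+|\xi|$. Also $|p(T)|^2\le|p(0)|^2+2\|p\|_T\|\dot p\|_T$. With (3), these bounds yield

$$
|\xi(T)|+\|\xi\|_T+\|\dot p\|_T+|p(0)|+|p(T)|\lesssim E. \tag{5}
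$$

We estimate $\int_0^Tp^\top Qm\,dt$ from both sides.

*Upper bound, from the game.* The relative entropy $V(r)=\sum_ix_i^*\log\big(x_i^*/\sigma(r)_i\big)$ vanishes at $r^*$ and has gradient $\sigma(r)-x^*$ and Hessian $\nabla\sigma(r)$. Hence $|r-r^*|^2\lesssim V(r)\lesssim|r-r^*|^2$ on the ball. By (2),

$$
\dot V=p^\top(\sigma(r)-x^*)=p^\top(x-x^*)-p^\top\bar Qm,\qquad |\bar Q-Q|\lesssim\rho .
$$

Since $\Pi F(x^*)=0$, contractiveness gives $p^\top(x-x^*)\le0$. Integrating and using (5), we obtain

$$
V(r(T))+\int_0^Tp^\top Qm\,dt\le K(a^2+\rho E^2). \tag{6}
$$

*Lower bound, from the filter.* Integration by parts gives $|\omega|\,|\hat p|\le|p(0)|+|p(T)|+|\widehat{\dot p}|$. By (5) and Plancherel's identity,

$$
\int_{|\omega|>\Omega}|\hat p|^2\,d\omega\lesssim\frac{E^2}{\Omega}\qquad\text{for all }\Omega\ge1.
$$

Fix a constant $\Omega$ that makes this integral at most $E^2/2$. Then $\int_{|\omega|\le\Omega}|\hat p|^2\,d\omega\ge E^2/2-a^2$. The function $\operatorname{Re}h(j\omega)$ is positive everywhere and has a positive minimum on $[-\Omega,\Omega]$, and $Q$ is positive definite on $\mathcal Z$. So (4) gives

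$$
\int_0^Tp^\top Q\,(k*p)\,dt\ge c\,(E^2-2a^2).
$$

The free response $m-k*p=Ce^{At}\xi(0)$ has $L^2$ norm at most $Ka$, and $a\le E$. Therefore

$$
\int_0^Tp^\top Qm\,dt\ge cE^2-KaE. \tag{7}
$$

*Stability.* Together, (6) and (7) give $V(r(T))+cE^2\le K(aE+\rho E^2)$. Fix $\rho\le\rho_0$ with $K\rho\le c/2$. Then $E\lesssim a$ and $V(r(T))\lesssim a^2$, so by (5)

$$
|w(T)|+\|p\|_T+\|\xi\|_T\le K_1|w(0)| \tag{8}
$$

for a constant $K_1\ge1$. If $|w(0)|<\rho/K_1$, there can be no first time $T$ at which $|w(T)|=\rho$. The solution thus exists and satisfies (8) for all $T$, which proves stability.

*Convergence.* Along such a solution, $p$ and $\xi$ are square integrable and Lipschitz in time, so both tend to zero. Every limit point of $w$ therefore has $\xi=0$ and $p=0$. By the choice of the ball, it has $\sigma(r)=x^*$, that is, $r=r^*$. Hence $w(t)\to0$. ∎

**Remark 1.** Contractiveness was used only through the inequality $(x-x^*)^\top F(x)\le0$ for $x$ near $x^*$. The theorem holds under this weaker hypothesis.

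The following examples satisfy the hypotheses of Theorem 1 but are outside the reach of the argument in [7].

**Example 1 (Singular Jacobian).** The game $F_i(x)=-(x_i-1/n)^3$ is strictly contractive, with equilibrium $x^*=\mathbf 1_n/n$. Since $\nabla F(x^*)=0$, the linearized score $r$ is constant, and the linearization is not asymptotically stable for any filter. Theorem 1 shows that the nonlinear system is locally asymptotically stable for every strictly passive filter.

**Example 2 (No strict KYP certificate).** The filter $h(s)=(s+1)/(s^2+s+1)$ is strictly passive, since $\operatorname{Re}h(j\omega)=1/(\omega^4-\omega^2+1)$. At infinity $h(s)=s^{-1}+O(s^{-3})$, so $CAB=0$. A matrix $P\succ0$ with $PB=C^\top$ and $PA+A^\top P\preceq-\epsilon P$, $\epsilon>0$, would give the contradiction $0=2CAB\le-\epsilon B^\top PB<0$.

## V. Global Convergence in Matrix Contractive Games

We now replace $1/s+h(s)$ by a general transfer function $g(s)=C(sI-A)^{-1}B$ and take a matrix game $F$:

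$$
\dot\xi=A\xi+Bp,\qquad z=C\xi,\qquad x=\sigma(z),\qquad p=\Pi Fx. \tag{9}
$$

We take the realization to be minimal, as the use of the positive real lemma and of observability in [7] requires. The vector field is globally Lipschitz, so solutions exist for all time.

**Theorem 2** ([7, Theorem 4]). *Let $F=F^\top$ be negative definite on $\mathcal Z$. Suppose that (9) is Nash stationary, and let $\xi^*$ be a rest point whose strategy is the Nash equilibrium $x^*$.*

1. *If $g$ is passive, then $\xi^*$ is globally asymptotically stable.*
2. *If $g$ is strictly passive, then $\xi^*$ is globally exponentially stable.*

*Proof.* Let $\delta\xi,\delta z,\delta x,\delta p$ be the differences between two solutions. On $\mathcal Z$, the map $-\Pi F$ is symmetric and positive definite. Let $S$ be its inverse, so that $S\,\delta p=-\delta x$. By (2), $\delta x=\bar Q\,\delta z$ with $0\preceq\bar Q\preceq I$, and so

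$$
\delta p^\top S\,\delta z=-\delta z^\top\bar Q\,\delta z\le-|\delta x|^2. \tag{10}
$$

On $[0,T]$, $\delta\xi$ is a trajectory of the linear block with input $u=\delta p$ and output $y=\delta z$. Extend this trajectory to $[-1,T+1]$ as follows.

- On $[-1,0]$, use controllability to steer the state from $0$ to $\delta\xi(0)$ by a $\mathcal Z$-valued input that is linear in $\delta\xi(0)$. This interval contributes at most $K|\delta\xi(0)|^2$ to $\int u^\top Sy\,dt$.
- On $[T,T+1]$, apply $u=-\epsilon y_0$, where $y_0(t)=Ce^{A(t-T)}\delta\xi(T)$. The contribution is $-\epsilon\int_T^{T+1}y_0^\top Sy_0\,dt+O(\epsilon^2|\delta\xi(T)|^2)$. By observability, this is at most $-c|\delta\xi(T)|^2$ for a small fixed $\epsilon>0$.

The extended trajectory starts from rest. Passivity, applied to each coordinate in an orthonormal eigenbasis of $S$, gives $\int_{-1}^{T+1}u^\top Sy\,dt\ge0$. With (10), this yields

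$$
c\,|\delta\xi(T)|^2+\|\delta x\|_T^2\le K|\delta\xi(0)|^2. \tag{11}
$$

*Case 1: $g$ passive.* Take $\xi^*$ as the second solution. By (11), $\xi^*$ is stable and every solution is bounded. Thus $\delta x$ is Lipschitz in time as well as square integrable, and $x\to x^*$. It follows that $\delta p\to0$ and $\delta z=\Pi(\log x-\log x^*)\to0$. Hence, as $t\to\infty$,

$$
Ce^{A\tau}\delta\xi(t)=\delta z(t+\tau)-\int_0^\tau k(\tau-\theta)\,\delta p(t+\theta)\,d\theta\longrightarrow0
$$

uniformly in $\tau\in[0,1]$. Observability gives $\delta\xi(t)\to0$.

*Case 2: $g$ strictly passive.* Now $A$ is Hurwitz. Since $|\delta p|\lesssim|\delta x|$, (3) and (11) give a constant $K_2$ such that

$$
|\delta\xi(T)|+\|\delta\xi\|_T\le K_2|\delta\xi(0)|\qquad\text{for all }T. \tag{12}
$$

Restarting at a time $t\le T$ gives $|\delta\xi(T)|\le K_2|\delta\xi(t)|$. Squaring and integrating over $t\in[0,T]$, we find $T|\delta\xi(T)|^2\le K_2^4|\delta\xi(0)|^2$. So the distance between two solutions is at least halved over every interval of length $T_0=4K_2^4$, and

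$$
|\delta\xi(t)|\le2K_2\,2^{-t/T_0}|\delta\xi(0)|.
$$

Taking $\xi^*$ as the second solution completes the proof. ∎

**Remark 2.** The incremental conclusions of [7] come with the proof. In Case 1, (11) and convergence to $\xi^*$ give incremental asymptotic stability. In Case 2, the last display is exponential incremental stability. It holds for every passive $g$ with $A$ Hurwitz, without strict passivity or Nash stationarity.

**Remark 3.** In Theorem 1, suppose that $F$ is differentiable at $x^*$ and that $\Pi\nabla F(x^*)$ is invertible on $\mathcal Z$. Then $|w|\lesssim|p|+|\xi|$ near $w=0$, so (8) gives (12) with $w$ in place of $\delta\xi$, for small $w(0)$. The argument of Case 2 then recovers the local exponential rate that linearization provides in this case.

## VI. Conclusion

Local convergence of payoff-based higher-order RD follows from two estimates of the correlation between the payoff and its filtered version: an upper bound from relative entropy and a lower bound from Plancherel's identity. The argument constructs no storage function for the filter and applies equally to degenerate equilibria. For symmetric strictly contractive matrix games, both global convergence statements follow from the single inequality (11).
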